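\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\fF}{\mathfrak{F}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{\bf Minimax thresholds for variable selection in varying multi-index coefficients models with gene-specific loadings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The effect of a gene on a trait may be modified by a mixture of environmental exposures, and different genes may respond to different mixtures. In a varying multi-index coefficients model, one wants to classify each genetic effect as varying, constant or zero, and to find the exposures in each mixture. Guan, Zhao and Cui obtained an oracle property for this problem with fixed dimensions, fixed signals and one loading vector shared by all genes. We allow gene-specific loadings, exponentially many genes and exposures, and signals that vanish with the sample size. For bounded sparsity, we determine up to constants the three signal thresholds that are necessary and sufficient for exact recovery. The threshold for a varying effect is a nonparametric testing rate, and it contains a logarithmic cost for the unknown loading. Down to this threshold, the loading of an effect with standard deviation $\rho$ is estimated at the optimal rate $1/(\rho\sqrt n)$. A single procedure attains these bounds without knowing the smoothness, the design distribution or the error variance. For fixed signals, a refit has the oracle normal limit.
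\end{abstract}

\textbf{Keywords}: Variable selection; Varying multi-index coefficients model; Synergistic G$\times$E interaction; Minimax threshold; Oracle property

\section{Introduction}
A synergistic gene--environment (G$\times$E) interaction occurs when several exposures jointly modify a genetic effect. Index models describe such an interaction through a function of one linear combination of the exposures \cite{Liu,MaSong}. There is little biological reason for that combination to be the same for every gene.

We therefore study the varying multi-index coefficients model
\begin{equation}\label{model}
Y=\sum_{k=0}^p f_k(X^T\beta_k)G_k+\epsilon .
\end{equation}
Here $X\in\mathbb R^q$ contains the exposures, $G_0=1$, and $G_1,\dots,G_p$ are genetic variables. The loadings $\beta_k$ are unknown unit vectors, and the $f_k$ are unknown functions of smoothness $r$. A varying $f_k$ represents an interaction, and a non-zero constant represents a main effect alone. The support of $\beta_k$ identifies the exposures that interact with gene $k$.

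Guan, Zhao and Cui \cite{Guan} treated the case $\beta_0=\dots=\beta_p$ with $r\ge2$ and with $p$, $q$ and the true parameters fixed. Their Theorems 1--3 state the estimation rate $n^{-r/(2r+1)}$, consistent selection, and asymptotic normality. Their selection result uses penalty levels of larger order than $n^{-r/(2r+1)}$. They identified gene-specific loadings as an obstacle to the theory, because $\beta_k$ is not identifiable when $f_k$ is constant.

Several other results are close to this problem. For a common index, Feng and Xue \cite{Feng} studied model detection, and Han, Xue and Xie \cite{Han} proved an oracle property with a prespecified linear part and the same restriction on the penalty. For separate indices, Ma and Song \cite{MaSong} developed the fixed-dimensional estimation theory. Lv and Li \cite{Lv} selected among a growing number of loading parameters and identified linear links in quantile regression. Na et al.\ \cite{Na} estimated sparse high-dimensional loadings when $X$ has a known density and is independent of $G$, and every $\E f_k'(X^T\beta_k)$ is non-zero. The last condition excludes constant and zero effects. When the index is observed, high-dimensional structure identification \cite{Cheng,LiKe} and minimax estimation \cite{Klopp} are well developed. Detection thresholds are known for sparse additive signals in white noise \cite{IngLep,Kotekal}, and for single-index signals measured through inverse regression \cite{Lin}. To our knowledge, the signal strength needed to recover the structure of (\ref{model}) has not been determined, even for a common loading in fixed dimension.

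We determine it in this paper. Put $\Lambda=\log(npq)$ and
\begin{equation}\label{rates}
\psi_1^2=\Big(\frac{\sqrt\Lambda}{n}\Big)^{4r/(4r+1)}+\frac\Lambda n,\qquad
\psi_2^2=\frac{\log(p+1)}n,\qquad \psi_3^2=\frac{\log q}n .
\end{equation}
Let $\rho_k$ be the standard deviation of the $k$th coefficient. For bounded sparsity and any $r\ge1$, we show that the following three conditions are sufficient for exact recovery, and that none can be weakened in order:
\begin{enumerate}
\item[(1)] $\rho_k\gtrsim\psi_1$ for each varying effect;
\item[(2)] $|f_k|\gtrsim\psi_2$ for each non-zero constant effect;
\item[(3)] $\rho_k|\beta_{kd}|\gtrsim\psi_3$ for each non-zero loading coordinate of a varying effect.
\end{enumerate}
The upper bound allows separate loadings and an unknown design in which $G$ depends on $X$. The lower bounds already hold with a common loading. For fixed $p,q$ and $r=2$, the thresholds are $n^{-4/9}(\log n)^{2/9}$, $n^{-1/2}$ and $n^{-1/2}$. All three are polynomially smaller than the level $n^{-2/5}$ in \cite{Guan,Han}. The main difficulty is that the loadings must be found at a parametric rate even when $\rho_k$ is below the rate at which $f_k$ can be estimated.

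Section 2 describes the method and credits its ingredients. Section 3 states the results, and Section 4 discusses their limits. The conditions and proofs are in the Appendix.

\section{The variable selection method}
\subsection{Model setup}
We observe $n$ independent copies $(Y_i,X_i,G_i)$ from (\ref{model}), where $p\ge1$ and $q\ge2$. We take $n$ even and split the sample into halves $\cD_1$ and $\cD_2$. The exposures lie in $\cX=[-1,1]^q$. Let $\mu$ be the uniform distribution on $\cX$, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mu)$. The measure $\mu$ is only a reference and need not be the law of $X$. We write $|\cdot|$ for Euclidean norm and for cardinality.

Set $m_k(x)=f_k(x^T\beta_k)$ and $\rho_k=\|m_k-\int m_k\,d\mu\|$. Define
\[
\cV=\{k:\rho_k>0\},\qquad \cC=\{k:m_k\equiv c_k\ne0\},\qquad S_k=\supp\beta_k\quad(k\in\cV).
\]
All other effects are zero. The intercept is classified like any other coefficient. The \emph{structure} of the model is $\cS=(\cV,\cC,(S_k)_{k\in\cV})$. We assume known upper bounds $|\cV\cup\cC|\le a$ and $|S_k|\le s$. Since loadings are identified only up to sign, we compare unit vectors by $\delta(b,\beta)=\{1-(b^T\beta)^2\}^{1/2}$.

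For a vector of functions $g=(g_0,\dots,g_p)$, write $\|g\|^2=\sum_k\|g_k\|^2$ and $g(X,G)=\sum_kg_k(X)G_k$. Let $[g]$ be the vector of the values $g(X_i,G_i)$ on $\cD_1$. The responses on $\cD_1$ are then $\mathbf Y=[m]+\boldsymbol\epsilon$.

\subsection{Estimation method}
The method has one tuning parameter $\lambda\ge3$ and three ingredients.

\medskip\noindent\textbf{A lack-of-fit statistic.}
Let $\mathcal B$ be a $1/n$-net of the set of unit vectors with at most $s$ non-zero entries, contained in that set, with $|\mathcal B|\le(3nq)^s$. Put $J=\lceil n/(\lambda\Lambda)\rceil$. For a unit vector $b$, divide $\cX$ into $J$ slabs $\{x:x^Tb\in I_j\}$ of equal $\mu$-measure, where the $I_j$ are intervals. Let $H(b)$ be the space of functions constant on each slab, and let $H(0)$ be the constants.

A \emph{candidate} is $\theta=(A,(b_k)_{k\in A})$ with $A\subset\{0,\dots,p\}$, $|A|\le a$ and $b_k\in\mathcal B\cup\{0\}$. We set $b_k=0$ for $k\notin A$. Let $H(\theta)$ consist of the vectors $w$ with $w_k\in H(b_k)$ for $k\in A$ and $w_k=0$ otherwise. Let $W(\theta)=\{[w]:w\in H(\theta)\}$, with orthogonal projector $P_\theta$. Define $V_K(\theta)$ like $W(\theta)$, using polynomials in $x^Tb_k$ of degree less than $K$ in place of $H(b_k)$. Let $\Delta_{\theta,\theta',K}$ project onto the orthogonal complement of $W(\theta)$ in $W(\theta)+V_K(\theta')$. Define
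\begin{equation}\label{Q}
\begin{split}
\hat\sigma^2&=\min_\theta\frac{|(I-P_\theta)\mathbf Y|^2}{\tr(I-P_\theta)},\\
Q(\theta)&=\max_{\theta',\,1\le K\le n}\Big\{|\Delta_{\theta,\theta',K}\mathbf Y|^2-\hat\sigma^2\tr\Delta_{\theta,\theta',K}-\lambda\sqrt{K\Lambda}\Big\}.
\end{split}
\end{equation}
Testing a linear space against many enlargements in this way follows Baraud, Huet and Laurent \cite{BHL}.

\medskip\noindent\textbf{Estimates of linear functionals.}
A \emph{frame} is $M=(A,(T_l)_{l\in A})$, where $|A|\le2a$ and each $T_l$ is a set of at most $3s$ exposures. It \emph{covers the truth} if $A\supset\cV\cup\cC$ and $T_l\supset S_l$ for $l\in\cV$. Let $\mathcal L(T)$ be the class of functions $f(x^Tb)$ with $\supp b\subset T$, $|b|\le1$, $|f|\le1$ and $f$ 1-Lipschitz.

Let $k\in A$ and $t\ge1$, and let $h\in L^2(\mu)$ depend only on $x_{T_k}$. Choose the weights $\omega=(\omega_i)_{i\in\cD_2}$ of least norm among the minimizers of the convex function
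\begin{equation}\label{balance}
\sqrt t\,|\omega|+\sum_{l\in A}\ \sup_{\varphi\in\mathcal L(T_l)}\Big|\sum_{i\in\cD_2}\omega_i\varphi(X_i)G_{il}-1\{l=k\}\langle\varphi,h\rangle\Big| .
\end{equation}
We estimate $\langle m_k,h\rangle$ by $\hat E_{M,t}(k,h)=\sum_{i\in\cD_2}\omega_iY_i$. This is a form of minimax linear estimation \cite{Donoho,HW}.

\medskip\noindent\textbf{A matrix of rank one.}
Suppose that $g_k\ne0$ is a function of $x_{T_k}$ with mean zero. Let $F=(F_j)_{j\in T_k}$ minimize $\|\nabla F\|$ subject to $F_j\in H_0^1((-1,1)^{T_k})$ and $\operatorname{div}F=g_k/\|g_k\|$. Define
\begin{equation}\label{Gamma}
\Gamma_k=\big(\langle m_k,\partial_dF_j\rangle\big)_{d,j\in T_k},\qquad
\hat\Gamma_k=\big(\hat E_{M,t}(k,\partial_dF_j)\big)_{d,j\in T_k}.
\end{equation}

\textbf{Remark 1}: Integration by parts shows that each column of $\Gamma_k$ is parallel to $\beta_k$. This is the principle of average derivative estimation \cite{PSS,HJS}. The divergence equation gives $\tr\Gamma_k=\langle m_k,g_k\rangle/\|g_k\|$. Thus $\Gamma_k$ is large whenever $g_k$ is well correlated with $m_k$, even if the ordinary average derivative is zero.

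\subsection{Stepwise algorithm}
We need one more partition. For a unit vector $b$ and an integer $N\ge1$, put $R=\sum_d|b_d|$ and $\tau_j=\{1+1/(2RN)\}^{-j}$. Cut $[-R,R]$ at the points $\pm R(1-\tau_j)$, $j=0,1,\dots$, stopping at the first $j$ with $\tau_j\le1/n$. Let $\Pi_{b,N}$ be the $L^2(\mu)$ projection onto the corresponding step functions of $x^Tb$.

Ties below are broken by a fixed rule. If a required quantity is undefined, the output is arbitrary.

\textbf{Step 1} (varying effects): Among the candidates with $Q(\theta)\le\lambda^3\Lambda$, choose one, $\tilde\theta$, with the fewest non-zero directions $\tilde b_k$. Set $\hat\cV=\{k:\tilde b_k\ne0\}$. Let $\tilde w\in H(\tilde\theta)$ be the least squares fit to $\mathbf Y$. For $k\in\hat\cV$, put
\[
N_k=\Big\lceil\max\big\{1,\min_{\theta:\,b_k=0}Q(\theta)\big\}^{1/2}\Big\rceil,\qquad
g_k=\Pi_{\tilde b_k,N_k}\tilde w_k-\int\tilde w_k\,d\mu .
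\]
Call $k$ \emph{low-frequency} if $\|g_k\|\ge N_k/(\lambda\sqrt n)$, and \emph{high-frequency} otherwise. For high-frequency $k$, set $\hat S_k=\{d:|\tilde b_{kd}|>2/N_k\}$.

\textbf{Step 2} (constant effects and exposures): Let $\fF_0$ be the family of structures $\cS'=(\hat\cV,\cC',(S_k'))$ that obey the bounds $a,s$ and have $S_k'=\hat S_k$ for all high-frequency $k$. A \emph{pass} over a family $\fF\subset\fF_0$ uses $t=\log(\lambda|\fF|)$. For $\cS',\cS''\in\fF$, form the frame $M$ with
\[
A=\hat\cV\cup\cC'\cup\cC'',\qquad T_k=S_k'\cup S_k''\cup\supp\tilde b_k\ \ (k\in\hat\cV),\qquad T_k=\varnothing\ \ (k\notin\hat\cV).
\]
Say that $\cS''$ \emph{refutes} $\cS'$ if one of the following exceeds $\lambda\sqrt{t/n}$:
\begin{itemize}
\item $|\hat E_{M,t}(l,1)|$, for some $l\in\cC''\setminus\cC'$;
\item the norm of row $d$ of $\hat\Gamma_k$, for some low-frequency $k$ and $d\in S_k''\setminus S_k'$.
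\end{itemize}
The \emph{survivors} are the members of $\fF$ that no member refutes.

If $p\ge q$, make a pass over $\fF_0$ and let $\hat\cC$ be the intersection of the sets $\cC'$ of the survivors. Make a second pass over $\{\cS'\in\fF_0:\cC'=\hat\cC\}$, and let $\hat S_k$ be the intersection of the sets $S_k'$ of its survivors. If $q>p$, use the first pass to obtain the $\hat S_k$, hold them fixed, and use the second pass to obtain $\hat\cC$. This defines $\hat\cS$.

\textbf{Step 3} (loadings): For high-frequency $k$, let $\hat\beta_k$ be the normalized restriction of $\tilde b_k$ to $\hat S_k$. For low-frequency $k$, compute $\hat\Gamma_k$ with $t=\log\lambda$ in the frame of the pair $(\hat\cS,\hat\cS)$. Set its rows outside $\hat S_k$ to zero, and let $\hat\beta_k$ be its leading left singular vector.

\textbf{Remark 2}: In the high-frequency case the preliminary direction is already accurate enough. The reason is Lemma \ref{lem:geo}: an inaccurate direction can fit well only if the function is close to a coarse step function.

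\subsection{Selection of tuning parameters}
For fixed $a$, a sufficiently large constant $\lambda$ gives any prescribed error probability. A slowly divergent $\lambda$ makes the error probability tend to zero and requires no knowledge of the constants in the regularity conditions. Steps 1--3 do not use $r$.

\section{Theoretical Properties}
Conditions (A1)--(A4) are listed in Appendix A.2. They require subvectors of $X$ to have densities bounded above and below, H\"older smooth $f_k$, conditionally non-degenerate $G$ with four moments, and sub-Gaussian errors. They involve two constants $L$ and $\kappa$. Our main result is non-asymptotic.

\begin{theorem}\label{th1}
Assume (A1)--(A4) with $r\ge1$, and let $3\le\lambda\le n/\Lambda$. Suppose that
\begin{equation}\label{signal}
\min_{k\in\cV}\rho_k\ge\lambda^4\psi_1,\qquad
\min_{k\in\cC}|c_k|\ge\lambda^4\psi_2,\qquad
\min_{k\in\cV,\,d\in S_k}\rho_k|\beta_{kd}|\ge\lambda^4\psi_3,
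\end{equation}
where an empty minimum is $\infty$. There is $C_0$, depending only on $(r,s,L,\kappa)$, such that with probability at least $1-C_0a^{C_0}/\lambda$,
\begin{enumerate}
\item[(i)] $\hat\cV=\cV$, $\hat\cC=\cC$, and $\hat S_k=S_k$ for all $k\in\cV$;
\item[(ii)] $\delta(\hat\beta_k,\beta_k)\le\lambda^2/(\rho_k\sqrt n)$ for all $k\in\cV$.
\end{enumerate}
\end{theorem}

The bound in (ii) has no factor $\log n$, $\log p$ or $\log q$. The theorem also allows $a$ to grow like a small power of $n$, at a cost polynomial in $a$.

For the lower bounds, let $X\sim\mu$, let $G_1,\dots,G_p$ be symmetric random signs, and let $\epsilon\sim N(0,1)$, all independent. This design satisfies (A1), (A3) and (A4) for $\kappa\le3/8$. Let $\mathcal P(t_1,t_2,t_3)$ be the set of models with this design that satisfy (A2), have a common loading with positive first coordinate, and have the three minima in (\ref{signal}) at least $t_1,t_2,t_3$, respectively.

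\begin{theorem}\label{th2}
Let $r\ge1$, $s\ge2$ and $a\ge1$. There are $c_*>0$ and $n_*$, depending only on $(r,s,L)$, such that the following hold for $n\ge n_*$ and $\Lambda\le n$.
\begin{enumerate}
\item[(i)] Let $t_1,t_2,t_3>0$ with $4t_3\le t_1\le c_*$. If $t_j\le c_*\psi_j$ for at least one $j$, then every selector $\check\cS$ satisfies
\[
\sup_{\mathcal P(t_1,t_2,t_3)}P(\check\cS\ne\cS)\ge1/7 .
\]
\item[(ii)] Let $n^{-1/2}\le\rho\le c_*$. For every estimator $\check\beta_1$ there is a model with this design, satisfying (A2), with $\cV=\{1\}$, $S_1=\{1,2\}$ and $\rho_1=\rho$, in which $\delta(\check\beta_1,\beta_1)\ge c_*/(4\rho\sqrt n)$ with probability at least $1/7$.
\end{enumerate}
\end{theorem}

Taking $\lambda$ constant in Theorem \ref{th1}, we conclude that for fixed $a$ and $s\ge2$ all three thresholds and the loading rate are minimax up to constants. The normalization $4t_3\le t_1$ reflects the fact that the third signal condition already forces $\rho_k\ge t_3$.

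\textbf{Remark 3}: With $\log p$ in place of $\Lambda$, $\psi_1$ is the multichannel detection rate of Ingster and Lepski \cite{IngLep}; see also \cite{Kotekal}. For one function of an observed index the testing rate is $n^{-2r/(4r+1)}$ \cite{IngSus}. Theorem \ref{th2} shows that an unknown loading forces the extra factor $(\log n)^{r/(4r+1)}$, even when $p=1$, $q=2$ and $r$ is known. A related logarithmic cost in pointwise estimation appears in \cite{Lepski}.

Finally, we give the limiting distribution. Partition the genes into prescribed blocks such that the varying effects in a block share a loading. A single block gives the model of \cite{Guan}, and singletons impose no restriction. Take the first non-zero coordinate of each loading to be positive. Let $\vartheta$ consist of $(c_k)_{k\in\cC}$ and the non-zero loading coordinates of each block that meets $\cV$. Let the columns of $\Omega$ be an orthonormal basis of the tangent space at $\vartheta$ to the unit-length constraints.

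Let $Z$ be the gradient of $m(X,G)$ with respect to $\vartheta$. Its components are $G_k$ for $k\in\cC$ and, for each block, the sum of $f_k'(X^T\beta_k)G_kX_{S_k}$ over its varying genes. Let $Z^*$ be the residual of $Z$ after coordinatewise $L^2(P)$ projection onto
\[
\mathcal H=\Big\{\sum_{k\in\cV}h_k(X^T\beta_k)G_k:\ \E h_k^2(X^T\beta_k)<\infty\Big\}.
\]
Appendix A.1 defines refitted estimators $\hat\vartheta$ and $\hat m_k$.

\begin{theorem}\label{th3}
Assume (A1)--(A4) with $r>1$ and fixed $a,s,L,\kappa$. Keep the non-zero effects, their loadings, and the joint law of their covariates and $\epsilon$ fixed. Let $\log(pq)=o(n)$, and choose $\lambda\to\infty$ with $\lambda^4\psi_1\to0$. Then $P(\hat\cS=\cS)\to1$, the matrix $\mathcal I=\Omega^T\E(Z^*Z^{*T})\Omega$ is positive definite, and
\[
\sqrt n(\hat\vartheta-\vartheta)\xrightarrow{\mathscr D}N(0,\sigma^2\Omega\mathcal I^{-1}\Omega^T),\qquad
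\max_k\|\hat m_k-m_k\|=O_p(n^{-r/(2r+1)}).
\]
\end{theorem}

\textbf{Remark 4}: Covariances of this form are known in fixed dimension \cite{MaSong,Han}. The point here is that the limit holds after the whole structure has been selected. The matrix need not be block diagonal, unlike the one displayed in Theorem 3 of the preprint \cite{Guan}. For example, let $X$ be uniform on the square and $m_0(x)=(x_1+x_2)/\sqrt2$. Let $G_1$ be $(X_1-X_2)/\sqrt2$ plus an independent sign, with a constant effect. The off-diagonal entry of $\mathcal I$ is then $\pm1/3$.

\section{Discussion}
For bounded sparsity, gene-specific loadings lead to the same worst-case thresholds as a common loading. Their lack of identifiability for constant effects causes no difficulty, because Step 1 tests all directions simultaneously and a loading is estimated only after an effect has been found to vary.

The results have limits. We use independent observations and sub-Gaussian errors, whereas \cite{Guan} assumes mixing and six moments. Our design conditions concern subvectors of $X$ and moments given $X$, so they are not implied by conditions on the true index alone. On the other hand, we need no smoothness of the design, and the index density may vanish at its endpoints. The dependence on $a$ and $s$ has not been optimized. The lower bounds are worst-case statements and do not cover the submodel in which a strong effect is known to share its loading with a weak one. Finally, the method searches exhaustively over sparse candidates. It establishes what is statistically possible, and we make no claim about its numerical performance.

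\section*{Appendix}
\setcounter{equation}{0}
\setcounter{subsection}{0}
\renewcommand{\theequation}{A-\arabic{equation}}
\renewcommand{\thesubsection}{A.\arabic{subsection}}

\subsection{Computational Algorithm for the Refit}
The refit is one Gauss--Newton step, carried out by partially linear series regression as in \cite{DN}.
\begin{itemize}
\item[(0)] Retain the variables in $\hat\cS$, together with $X_1,X_2,G_1$ so that the conventions $p\ge1$ and $q\ge2$ still hold. Apply Steps 1--3 with $\lambda=\log n$ to the first $n_0=2\lceil n/\log n\rceil$ observations, which we call the pilot sample. In each block, give all varying genes the estimated loading of the first one. Denote these loadings, with the sign convention above, by $\tilde\beta_k$.
\item[(1)] Let $\ell=\lceil n^{1/(4s)}\rceil$. For $k\in\hat\cV$, divide $[-1,1]^{\hat S_k}$ into cubes of side $2/\ell$. Put $\check m_k=\sum_h\hat E_{M,t}(k,h)h$, where $h$ ranges over their normalized indicators. Here we use the pilot sample, $t=\log n$, and the frame with $A=\hat\cV\cup\hat\cC$ and $T_k=\hat S_k$ (empty for $k\in\hat\cC$). Set
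\[
\dot m_k(x)=\sqrt\ell\,\{\check m_k(x+\tilde\beta_k/\sqrt\ell)-\check m_k(x)\}
\]
if the shifted point lies in $\cX$, and $\dot m_k(x)=0$ otherwise.
\item[(2)] Form $\tilde\vartheta$ from the $\tilde\beta_k$, with the constants set to zero, and let $\tilde\Omega$ be a tangent basis at $\tilde\vartheta$. Define $\tilde Z$ like $Z$, with $\dot m_k(X)$ in place of $f_k'(X^T\beta_k)$. On the other $n-n_0$ observations, fit
\[
Y\approx\tilde Z^T\tilde\Omega\xi+\sum_{k\in\hat\cV}w_k(X)G_k,\qquad w_k\in H(\tilde\beta_k),
\]
by least squares, now with $J=\lceil n/\log^3n\rceil$ slabs.
\item[(3)] Let $\hat\vartheta$ be $\tilde\vartheta+\tilde\Omega\hat\xi$ with each loading normalized. For $k\in\hat\cV$, let $\hat m_k$ be the $L^2(\mu)$ projection of $\hat w_k$ onto polynomials in $x^T\tilde\beta_k$ of degree less than $\lceil n^{1/(2r+1)}\rceil$. For $k\in\hat\cC$ use the fitted constant, and set all other $\hat m_k$ to zero.
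\end{itemize}

\subsection{Proofs of Theorems}
We use the following conditions, with $L>0$ and $0<\kappa\le1$.

(A1) The observations are i.i.d. For every $T$ with $|T|\le3s$, $X_T$ has a density $\pi_T$ with respect to the uniform distribution on $[-1,1]^T$, and $\kappa\le\pi_T\le1/\kappa$.

(A2) $|\cV\cup\cC|\le a$ and $|S_k|\le s$. On $[-\sqrt s,\sqrt s]$, the derivatives of $f_k$ of orders $0,\dots,\lceil r\rceil-1$ are bounded by $L$, and the last is H\"older with exponent $r-\lceil r\rceil+1$ and constant $L$. In particular, $f_k$ is $L$-Lipschitz.

(A3) Almost surely, $\E(G_k^4\mid X)\le1/\kappa$ for all $k$, and $\E(G_AG_A^T\mid X)\succeq\kappa I$ whenever $|A|\le2a$.

(A4) $\epsilon$ is independent of $(X,G)$, has mean zero and variance $\sigma^2$, and $\E e^{\kappa\epsilon^2}\le2$.

\medskip
Throughout, $C$ denotes a number of the form $C_0a^{C_0}$, where $C_0\ge1$ depends only on $(r,s,L,\kappa)$ and may change from line to line. Theorem \ref{th1} is vacuous for $\lambda\le C$. In its proof and in Lemmas \ref{lem:gram} and \ref{lem:step1}, we may therefore assume that $\lambda$ exceeds any fixed power of the finitely many such numbers that occur. Note that $\lambda\le n$ and $e^{-\Lambda}\le1/\lambda$, and that there are at most $e^{C\Lambda}$ candidates.

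Let $B=3a/\kappa$. For $|A|\le2a$, (A3) gives $\E(|G_A|^21\{|G_A|>B\}\mid X)\le4a^2/(\kappa B^2)\le\kappa/2$. Hence
\begin{equation}\label{trunc}
\Sigma_A(X):=\E\big(G_AG_A^T1\{|G_A|\le B\}\mid X\big)\succeq(\kappa/2)I .
\end{equation}
If $g_k=0$ for $k\notin A$ and each $g_k$ depends on at most $3s$ exposures, it follows that
\begin{equation}\label{equiv}
\|g\|^2/C\le\E\big(g(X,G)^21\{|G_A|\le B\}\big)\le\E\,g(X,G)^2\le C\|g\|^2 .
\end{equation}

We use five published results. In (R1) and (R3), $t\ge1$.

(R1) \emph{Hanson--Wright inequality} \cite{RV}. Under (A4), for a fixed matrix $U$ of rank at most $j$, with probability at least $1-2e^{-t}$,
\[
\big||U\boldsymbol\epsilon|^2-\sigma^2\tr U^TU\big|\le C\|U\|_{\rm op}^2(\sqrt{jt}+t).
\]
In particular, $|u^T\boldsymbol\epsilon|\le C|u|\sqrt t$ with this probability, for a fixed vector $u$.

(R2) \emph{Matrix Chernoff inequality} \cite{Tropp}. Let $\Psi_i$ be independent $j\times j$ matrices with $0\preceq\Psi_i\preceq bI$ and $\sum\E\Psi_i\succeq vI$. Then $\sum\Psi_i\succeq(v/2)I$ with probability at least $1-je^{-v/(8b)}$.

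(R3) \emph{Talagrand's inequality} \cite{Bousquet}. For $n$ i.i.d.\ observations and a separable class of functions with $|\varphi|\le b$ and $\E\varphi^2\le v$, let $U$ be the supremum of the absolute differences between sample means and expectations. Then $U\le2\E U+C(\sqrt{vt/n}+bt/n)$ with probability at least $1-e^{-t}$.

(R4) \emph{Bogovski\u\i's theorem} \cite[Section III.3]{Galdi}. Every mean-zero $g\in L^2((-1,1)^j)$ equals $\operatorname{div}F$ for a field $F$ with components in $H_0^1$ and $\|\nabla F\|\le C_j\|g\|$, where $C_j$ depends only on $j$. For $j=1$, take an antiderivative.

(R5) \emph{Birg\'e's lemma} \cite[Corollary 2.18]{Massart}. For laws $P_0,\dots,P_N$ with $N\ge1$ and disjoint events $E_0,\dots,E_N$,
\[
\min_jP_j(E_j)\le\max\Big\{\frac{2e}{2e+1},\ \frac{\max_j\mathrm{KL}(P_j,P_0)}{\log(N+1)}\Big\}.
\]

In the next two lemmas, $b$ and $\beta$ are unit vectors with at most $s$ non-zero entries, and $R=\sum_d|b_d|\in[1,\sqrt s]$. For $|u|\le R$, put $\tau(u)=1-|u|/R$ and $z_u=(u/R)\sgn(b)$. Then $z_u^Tb=u$, and the coordinates of $z_u$ are at most $1-\tau(u)$ in absolute value.

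\begin{lemma}\label{lem:approx}
If $f$ is 1-Lipschitz, then $\dist^2(f(x^Tb),H(b))\le CJ^{-1-1/s}$ in $L^2(\mu)$. Under (A2), $f_k$ is within $CK^{-r}$ of a polynomial of degree less than $K$, uniformly on $[-\sqrt s,\sqrt s]$.
\end{lemma}
\begin{proof}
Let $u$ be the midpoint of $I_j\subset[-R,R]$. In the coordinates $\supp b$, the cube with center $z_u$ and half-side $|I_j|/(2R)$ lies in the $j$th slab. Thus $(|I_j|/(2R))^s\le1/J$. The squared error is at most $J^{-1}\sum_j|I_j|^2\le2RJ^{-1}\max_j|I_j|$, which gives the first claim. The second is Jackson's theorem.
\end{proof}

\begin{lemma}\label{lem:geo}
The rank of $\Pi_{b,N}$ is at most $CN\log n$. Let $\varphi(x)=f(x^T\beta)$ with $|f|\le L$, and suppose that $\delta(b,\beta)\ge1/N$. Then, for every bounded measurable $g$,
\[
\|\varphi-\Pi_{b,N}\varphi\|\le C\big(\|\varphi-g(x^Tb)\|+n^{-1/2}\big).
\]
\end{lemma}
\begin{proof}
The rank bound follows from $\log\{1+1/(2RN)\}\ge1/(4RN)$. For the main claim, work in the cube with coordinates $\supp b\cup\supp\beta$, whose dimension $\ell$ satisfies $2\le\ell\le2s$. Write $\delta=\delta(b,\beta)$ and $e(x)=g(x^Tb)-\varphi(x)$. The unit vector $v=\{b-(b^T\beta)\beta\}/\delta$ has $v^T\beta=0$ and $v^Tb=\delta$.

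Let $I$ be a cell of the partition other than the two end cells, and let $\cX_I$ be its slab. Its length is $R(\tau_{j-1}-\tau_j)=\tau_j/(2N)$ for some $j$, and $\tau(u)\ge\tau_j=2N|I|$ on $I$. Shrink each slice $\{x^Tb=u\}$, $u\in I$, by the factor $1/2$ about $z_u$, and call the union $\cX_I'$. This set contains the fraction $2^{1-\ell}$ of each slice. Its points have all coordinates at most $1-N|I|$ in absolute value. Therefore, for $x\in\cX_I'$ and $|y|\le|I|$, the point $x+yv/\delta$ lies in the cube, and
\[
g(x^Tb+y)-g(x^Tb)=e(x+yv/\delta)-e(x).
\]
Let $\bar g_I$ be the Lebesgue average of $g$ over $I$. Jensen's inequality and translation invariance give
\begin{align*}
\int_{\cX_I}\{g(x^Tb)-\bar g_I\}^2d\mu
&\le\frac{2^{\ell-1}}{|I|}\int_{-|I|}^{|I|}\int_{\cX_I'}1\{x^Tb+y\in I\}\{e(x+yv/\delta)-e(x)\}^2d\mu\,dy\\
&\le2^{\ell+2}\int_{\cX_I}e^2d\mu .
\end{align*}
Under $\mu$, the density of $x^Tb$ is at most $\sqrt s/2$, so the two end slabs have measure at most $C/n$. The step function equal to $\bar g_I$ on the inner cells and to zero on the end cells is therefore within $C(\|e\|+n^{-1/2})$ of $\varphi$.
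\end{proof}

\begin{lemma}\label{lem:gram}
Under the assumptions of Theorem \ref{th1}, with probability at least $1-1/\lambda$, all candidates $\theta$ and all $w\in H(\theta)$ satisfy
\begin{equation}\label{gram}
n\|w\|^2\le C|[w]|^2,\qquad n\|m-w\|^2\le C\big(|[m-w]|^2+\lambda\Lambda\big).
\end{equation}
\end{lemma}
\begin{proof}
Fix $\theta$ and let $A'=A\cup\cV\cup\cC$. Let $w^*$ be the orthogonal projection of $m$ onto $H(\theta)$, and put $\eta^2=\|m-w^*\|^2+\lambda\Lambda/n$. Each component of $m-w^*$ is bounded by $2L$. Let $\varphi_1,\varphi_2,\dots$ be the orthonormal basis of $H(\theta)$ formed by normalized slab indicators and constants. Put $\varphi_0=(m-w^*)/\eta$ and
\[
z_i=\big(\varphi_j(X_i,G_i)\big)_{j\ge0}1\{|G_{iA'}|\le B\},\qquad
\Psi_i=z_iz_i^T+\frac{\lambda\Lambda}{n\eta^2}\operatorname{diag}(1,0,\dots,0).
\]
By (\ref{equiv}), $\E\Psi_i\succeq I/C$. Also $\|\Psi_i\|_{\rm op}\le C(J+\eta^{-2})\le Cn/(\lambda\Lambda)$. By (R2), $\sum_{i\in\cD_1}\Psi_i\succeq(n/C)I$ outside an event of probability $(aJ+1)e^{-\lambda\Lambda/C}$. For large $\lambda$, these probabilities sum over $\theta$ to at most $e^{-\Lambda}$. Evaluating the quadratic form at the coordinates of $w$, and then at those of $m-w=\eta\varphi_0+(w^*-w)$, gives the two inequalities.
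\end{proof}

\begin{lemma}\label{lem:step1}
Under the assumptions of Theorem \ref{th1}, there is an event depending only on $\cD_1$, of probability at least $1-C/\lambda$, on which $\hat\cV=\cV$ and every $k\in\cV$ satisfies:
\begin{enumerate}
\item[(a)] $\rho_k\sqrt n/C\le N_k\le C\rho_k\sqrt{\lambda n}$;
\item[(b)] if $k$ is low-frequency, then $\langle m_k,g_k\rangle/\|g_k\|\ge\rho_k/(C\lambda)$;
\item[(c)] if $k$ is high-frequency, then $\delta(\tilde b_k,\beta_k)<1/N_k$ and $\hat S_k=S_k$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Approximation.} Write $D(\theta)=|(I-P_\theta)[m]|$. Let $\theta_0$ have $A=\cV\cup\cC$, with $|b_k-\beta_k|\le1/n$ on $\cV$ and $b_k=0$ on $\cC$. Let $\theta_0^k$ be $\theta_0$ with $b_k$ replaced by zero. Put
\begin{equation}\label{Kstar}
K_*=\big\lceil(n/\sqrt\Lambda)^{2/(4r+1)}\big\rceil .
\end{equation}
Then $K_*\le n$, $K_*^{-2r}\le\psi_1^2$ and $\sqrt{K_*\Lambda}\le2n\psi_1^2$. By Lemma \ref{lem:approx}, (\ref{equiv}) and Markov's inequality, with probability at least $1-C/\lambda$,
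\begin{equation}\label{markov}
D(\theta_0)^2\le\lambda^2\Lambda,\quad \dist^2([m],V_{K_*}(\theta_0))\le\lambda n\psi_1^2,\quad D(\theta_0^k)^2\le\lambda n\rho_k^2\ \ (k\in\cV).
\end{equation}
Indeed, the three expectations are at most $C\lambda\Lambda$, $Cn\psi_1^2$ and $Cn\rho_k^2$. Condition on a design for which (\ref{gram}) and (\ref{markov}) hold.

\emph{The statistic $Q$.} There are at most $e^{C\Lambda}$ projectors $P$ of the form $I-P_\theta$ or $\Delta_{\theta,\theta',K}$. Apply (R1) to $P$ and to the vector $P[m]$. With probability at least $1-1/\lambda$, all these projectors satisfy
\begin{equation}\label{quad}
\big||P\mathbf Y|^2-\sigma^2\tr P-|P[m]|^2\big|\le\tfrac12|P[m]|^2+C(\sqrt{\Lambda\tr P}+\Lambda).
\end{equation}
We have $\tr(I-P_\theta)\ge n/2-aJ\ge n/4$. Using all $\theta$ for the lower bound and $\theta_0$ for the upper bound, we get $|\hat\sigma^2-\sigma^2|\le C(\sqrt{\Lambda/n}+\lambda^2\Lambda/n)$. Since $\tr\Delta_{\theta,\theta',K}\le aK$ and $K\le n$,
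\[
|\hat\sigma^2-\sigma^2|\tr\Delta_{\theta,\theta',K}\le C(\sqrt{K\Lambda}+\lambda^2\Lambda).
\]
Moreover,
\[
D(\theta)^2-\dist^2([m],V_K(\theta'))\le|\Delta_{\theta,\theta',K}[m]|^2\le D(\theta)^2 .
\]
Insert these bounds and (\ref{quad}) in (\ref{Q}). For an upper bound, the penalty absorbs $C\sqrt{K\Lambda}$. For a lower bound, take $(\theta',K)=(\theta_0,K_*)$. This gives, for all $\theta$,
\begin{equation}\label{Qbound}
\tfrac12D(\theta)^2-C\lambda^2n\psi_1^2\le Q(\theta)\le2D(\theta)^2+C\lambda^2\Lambda .
\end{equation}

In particular, $Q(\theta_0)\le\lambda^3\Lambda$. If $k\in\cV$ and $b_k=0$, then $\|m-w\|\ge\rho_k$ for all $w\in H(\theta)$. By (\ref{gram}), (\ref{Qbound}) and (\ref{signal}), such a candidate has $Q(\theta)\ge n\rho_k^2/C>\lambda^3\Lambda$. Hence $\hat\cV\supset\cV$, and comparison with $\theta_0$ gives $\hat\cV=\cV$. The same inequality is the lower bound in (a). The upper bound follows from (\ref{Qbound}) at $\theta_0^k$.

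\emph{The functions $g_k$.} Let $\Phi_\theta$ map a response vector to its least squares fit in $H(\theta)$. By (\ref{gram}), its operator norm is at most $C/\sqrt n$. By (\ref{Qbound}), $D(\tilde\theta)^2\le C\lambda^3n\psi_1^2$, so (\ref{gram}) also gives
\begin{equation}\label{bias}
\|m-\Phi_{\tilde\theta}[m]\|\le C\lambda^{3/2}\psi_1\le C\lambda^{-5/2}\rho_k\qquad(k\in\cV).
\end{equation}
By (R1) and a union bound, with probability at least $1-1/\lambda$,
\[
\|\Pi_{b_k,N}(\Phi_\theta\boldsymbol\epsilon)_k\|^2\le C(N\log n+\Lambda)/n
\]
for all $\theta$, all $k$ with $b_k\ne0$, and all integers $N\le n^2$. By (a), this range includes $N_k$. Since $\sqrt n\psi_1\ge n^{1/(8r+2)}\ge(\log n)/C$, part (a) also yields
\[
N_k(\log n)/n\le C\sqrt\lambda\,\rho_k\psi_1\le C\lambda^{-7/2}\rho_k^2 .
\]
With $g_k^*=\Pi_{\tilde b_k,N_k}m_k-\int m_k\,d\mu$, we conclude that
\begin{equation}\label{gerr}
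\|g_k-g_k^*\|\le C\lambda^{-7/4}\rho_k .
\end{equation}

If $k$ is low-frequency, then $\|g_k\|\ge\rho_k/(C\lambda)$, so the error in (\ref{gerr}) is at most $\|g_k\|/2$. Thus $\langle m_k,g_k\rangle=\langle g_k^*,g_k\rangle\ge\|g_k\|^2/2$, which proves (b).

Suppose next that $\delta(\tilde b_k,\beta_k)\ge1/N_k$. Lemma \ref{lem:geo} and (\ref{bias}) give $\|m_k-\Pi_{\tilde b_k,N_k}m_k\|\le\rho_k/4$. By (\ref{gerr}) and (a),
\[
\|g_k\|\ge\rho_k/2\ge N_k/(C\sqrt{\lambda n})\ge N_k/(\lambda\sqrt n),
\]
so $k$ is low-frequency. A high-frequency $k$ therefore has $\delta(\tilde b_k,\beta_k)<1/N_k$, and one of $\pm\tilde b_k$ is within $\sqrt2/N_k$ of $\beta_k$. By (\ref{signal}) and (a), $|\beta_{kd}|\ge\lambda^4/(CN_k)>4/N_k$ on $S_k$. Thresholding at $2/N_k$ recovers $S_k$, which proves (c).
\end{proof}

\begin{lemma}\label{lem:lin}
Assume (A1)--(A4). Fix a frame $M$ that covers the truth, and fix $k,h,t$ as in (\ref{balance}). With probability at least $1-Ce^{-t}$,
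\[
|\hat E_{M,t}(k,h)-\langle m_k,h\rangle|\le C\|h\|\sqrt{t/n}.
\]
\end{lemma}
\begin{proof}
By homogeneity, take $\|h\|=1$. Put $h_t=h\,1\{|h|\le\sqrt{n/t}\}$. Then $|\langle\varphi,h-h_t\rangle|\le\sqrt{t/n}$ whenever $|\varphi|\le1$. With $\pi_\varnothing=1$, consider the comparison weights $\omega_i^0=2\zeta(X_i,G_i)/n$, where
\[
\zeta(X,G)=\frac{h_t(X)}{\pi_{T_k}(X_{T_k})}\,\big(\Sigma_A(X)^{-1}G_A\big)_k\,1\{|G_A|\le B\}.
\]
Conditioning on $X$ shows that, for $l\in A$ and $\varphi\in\mathcal L(T_l)$,
\[
\E\{\zeta\,\varphi(X)G_l\}=1\{l=k\}\langle\varphi,h_t\rangle .
\]
By (\ref{trunc}), $|\zeta|$ and $|\zeta G_l|$ are at most $C|h_t(X)|$. They are thus bounded by $C\sqrt{n/t}$ and have second moments at most $C$.

The class $\mathcal L(T_l)$ has a $u$-net in the supremum norm of log-cardinality at most $C/u$, for $0<u\le1$. To see this, combine a net of directions with a net of univariate Lipschitz functions. After symmetrization and given the data, the empirical process of $\zeta\varphi G_l$ has sub-Gaussian increments with scale $Cn^{-1}\{\sum_ih_t(X_i)^2\}^{1/2}\|\varphi-\varphi'\|_\infty$. Dudley's entropy integral converges, so the expected supremum is at most $C/\sqrt n$. By (R3), all these suprema are at most $C\sqrt{t/n}$ with probability at least $1-2ae^{-t}$. Applying (R3) to the single function $\zeta^2$ gives $|\omega^0|^2\le C/n$ with probability at least $1-e^{-t}$.

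On these events (\ref{balance}) is at most $C\sqrt{t/n}$ at $\omega^0$, and hence at $\omega$. Since $m_l/L\in\mathcal L(T_l)$ for all $l\in A$, the conditional bias is at most $C\sqrt{t/n}$. Also $|\omega|\le C/\sqrt n$. The weights do not depend on the errors in $\cD_2$, so (R1) bounds the noise term by $C\sqrt{t/n}$ as well.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{th1}}:
Condition on $\cD_1$ in the event of Lemma \ref{lem:step1}. Then $\cS\in\fF_0$, and $\fF_0$ and the $g_k$ are fixed. Let $k$ be low-frequency, and consider a frame from Step 2 that covers the truth. Since $m_k$ is Lipschitz and $F_j\in H_0^1$, integration by parts gives
\[
\Gamma_k=\beta_{k,T_k}\nu^T,\qquad \nu_j=-\langle f_k'(x^T\beta_k),F_j\rangle .
\]
By Lemma \ref{lem:step1}(b),
\begin{equation}\label{nu}
|\nu|\ge\tr\Gamma_k=\langle m_k,g_k\rangle/\|g_k\|\ge\rho_k/(C\lambda).
\end{equation}
Row $d$ of $\Gamma_k$ has norm $|\beta_{kd}||\nu|$. By (R4), $\|\partial_dF_j\|\le C$.

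(i) Consider a pass over a fixed family $\fF$ that contains $\cS$. At most $|\fF|$ frames come from pairs containing $\cS$, and all of them cover the truth. By Lemma \ref{lem:lin}, outside an event of probability $C|\fF|e^{-t}=C/\lambda$, every statistic in these frames has error at most $C\sqrt{t/n}\le\lambda\sqrt{t/n}$. The statistics that could refute $\cS$ have target zero, so $\cS$ survives. On the other hand, $\cS$ refutes every structure that omits an $l\in\cC$ or a $d\in S_k$ with, respectively,
\begin{equation}\label{power}
|c_l|>2\lambda\sqrt{t/n}\qquad\text{or}\qquad \rho_k|\beta_{kd}|>C\lambda^2\sqrt{t/n}.
\end{equation}
If $\log|\fF|\le C\log(p+1)$, then $\sqrt{t/n}\le C\psi_2\sqrt{\log\lambda}$. The first inequality in (\ref{power}) then holds for all $l\in\cC$, and the intersection of the surviving sets $\cC'$ is $\cC$. In the same way, if $\log|\fF|\le C\log q$, the second inequality holds for all $d\in S_k$, and the intersection of the surviving sets $S_k'$ is $S_k$.

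Now $\log|\fF_0|\le C\{\log(p+1)+\log q\}$. If $p\ge q$, the first pass therefore finds $\cC$. The second pass is then over the fixed family $\{\cS'\in\fF_0:\cC'=\cC\}$, whose log-cardinality is at most $C\log q$, so it finds every $S_k$. If $q>p$, the first pass finds every $S_k$. The second family then has log-cardinality at most $C\log(p+1)$, so that pass finds $\cC$.

(ii) Work on $\{\hat\cS=\cS\}$. For high-frequency $k$, restricting $\tilde b_k$ to $S_k$ and normalizing cannot increase $\delta(\cdot,\beta_k)$. The claim then follows from Lemma \ref{lem:step1}(a) and (c).

For low-frequency $k$, apply Lemma \ref{lem:lin} in the fixed frame of $(\cS,\cS)$. With probability at least $1-C/\lambda$, $\|\hat\Gamma_k-\Gamma_k\|_{\rm op}\le C\sqrt{(\log\lambda)/n}$ for all such $k$, where the rows outside $S_k$ have been set to zero. A best rank-one approximation to $\hat\Gamma_k$ is within twice this distance of $\Gamma_k$, and it is annihilated by $I-\hat\beta_k\hat\beta_k^T$. Thus
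\[
\delta(\hat\beta_k,\beta_k)|\nu|=\|(I-\hat\beta_k\hat\beta_k^T)\Gamma_k\|_{\rm op}\le C\sqrt{(\log\lambda)/n}.
\]
By (\ref{nu}), $\delta(\hat\beta_k,\beta_k)\le C\lambda\sqrt{\log\lambda}/(\rho_k\sqrt n)\le\lambda^2/(\rho_k\sqrt n)$. \hfill$\square$

\medskip\noindent\textbf{Proof of Theorem \ref{th2}}:
Every model below has at most one non-zero effect, so $C$ depends only on $(r,s,L)$. For the given design, the Kullback--Leibler divergence between two models is $n\|m-m'\|^2/2$. Since $\Lambda\le n$, all $\psi_j$ are at most $\sqrt2$, and the constant and linear functions below satisfy (A2) for small $c_*$. Note that $1/(2e+1)>1/7$. Write $\mathbf e_d$ for the coordinate vectors.

(i) \emph{The case $t_2\le c_*\psi_2$.} Take the zero model and the $p$ models in which one $m_k$, $k\ge1$, equals $c_*\psi_2$. Their structures are distinct, and the divergences from the zero model are $c_*^2\log(p+1)/2$. Apply (R5).

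\emph{The case $t_3\le c_*\psi_3$.} Let $\alpha=\arcsin(t_3/t_1)$ and $m_1(x)=\sqrt3\,t_1x^T\beta$. Take $\beta=\mathbf e_1$, or $\beta=\mathbf e_1\cos\alpha+\mathbf e_d\sin\alpha$ with $2\le d\le q$. These $q$ models lie in $\mathcal P(t_1,t_2,t_3)$ and have distinct supports. The divergences from the first are $nt_1^2(1-\cos\alpha)\le nt_3^2\le c_*^2\log q$. Apply (R5).

\emph{The case $t_1\le c_*\psi_1$ with $\Lambda\ge n^{1/(2r+1)}$.} Here $\psi_1^2\le2\Lambda/n$, and $\Lambda\le2\log(pq)$ for large $n$. Take the zero model and the $N=p(q-1)$ models with $m_k(x)=\sqrt{3/2}\,c_*\psi_1(x_1+x_d)$, where $k\ge1$ and $d\ge2$. Since $N+1\ge\max(p,q)$, the divergences are at most $c_*^2\Lambda\le4c_*^2\log(N+1)$. Apply (R5).

\emph{The case $t_1\le c_*\psi_1$ with $\Lambda<n^{1/(2r+1)}$.} We use Ingster's random-sign prior \cite{IngSus}, mixed over genes and directions. Let $K=K_*$ from (\ref{Kstar}) and $\gamma=3c_*\psi_1$. In this case
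\begin{equation}\label{lowpar}
\max\{\Lambda,n^{1/(4r+1)}\}\le K\le2n^{2/5},\qquad \gamma K^r\le Cc_*,\qquad n^2\gamma^4\le Cc_*^4K\Lambda .
\end{equation}
In particular, $n\gamma^4\le Cc_*^4$.

Fix a smooth $\varphi$ supported in $(0,1)$ with $\int\varphi=0$ and $\int\varphi^2=1$. Put $\varphi_j(u)=\varphi(4Ku-j)$ for $0\le j<K$. A label $\iota=(k,d,\alpha)$ consists of $1\le k\le p$, $2\le d\le q$, and one of $\lceil\sqrt K\rceil$ equally spaced angles spanning $[\pi/12,\pi/6]$. By (\ref{lowpar}), the number $N$ of labels satisfies $\log N\ge\Lambda/C$. Put $U_\iota=X_1\cos\alpha+X_d\sin\alpha$. For $\xi\in\{-1,1\}^K$, consider the regression function
\[
m_{\iota,\xi}=\gamma G_k\sum_j\xi_j\varphi_j(U_\iota).
\]
Since $\cos\alpha-\sin\alpha>1/4$, the density of $U_\iota$ equals $1/(2\cos\alpha)$ on $[0,1/4]$. Hence $\rho_k^2=\gamma^2/(8\cos\alpha)\ge t_1^2$. Both non-zero loading coordinates exceed $1/4$, and (\ref{lowpar}) gives (A2) for small $c_*$. All these models thus belong to $\mathcal P(t_1,t_2,t_3)$.

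Let $\mathscr L$ be the likelihood ratio of their uniform mixture to the zero model. For two labels, define $\Xi_{jj'}=1\{k=k'\}\E\varphi_j(U_\iota)\varphi_{j'}(U_{\iota'})$, and let $\varrho_{\iota\iota'}=\max_j\sum_{j'}|\Xi_{jj'}|$. Using $e^x\le1+x+x^2$ for $|x|\le1$, then $\cosh x\le e^{x^2/2}$ and $|\Xi\xi'|^2\le K\varrho_{\iota\iota'}^2$, we obtain
\begin{align}
\E_0\mathscr L^2&=\E_{\iota,\xi,\iota',\xi'}\big\{\E\exp(m_{\iota,\xi}m_{\iota',\xi'})\big\}^n
\le e^{Cn\gamma^4}\E_{\iota,\xi,\iota',\xi'}\exp(n\gamma^2\xi^T\Xi\xi')\nonumber\\
&\le e^{Cc_*^4}\,\E_{\iota,\iota'}\exp\big(Cc_*^4K^2\Lambda\varrho_{\iota\iota'}^2\big).\label{second}
\end{align}
The $\varphi_j$ have disjoint supports, so $\varrho_{\iota\iota}\le C/K$. We claim that $\varrho_{\iota\iota'}\le CK^{-3/2}$ for $\iota\ne\iota'$. This is clear if $k\ne k'$.

If $d\ne d'$, the two indices are independent given $X_1$. The conditional mean $\E\{\varphi_j(U_\iota)\mid X_1\}$ is at most $C/K$ in absolute value. It vanishes unless one of $X_1\cos\alpha\pm\sin\alpha$ lies in $\supp\varphi_j$, and for a given $X_1$ this happens for at most two values of $j$. The same holds for $\iota'$, so $\varrho_{\iota\iota'}\le CK^{-2}$.

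If $d=d'$ and $\alpha\ne\alpha'$, regard $\varphi_j(U_\iota)\varphi_{j'}(U_{\iota'})$ as a function on the $(x_1,x_d)$ plane. It has integral zero and is supported in a parallelogram of area at most $C/(K^2|\alpha-\alpha'|)\le CK^{-3/2}$. Thus $|\Xi_{jj'}|\le CK^{-3/2}$, and $\Xi_{jj'}=0$ unless the parallelogram meets the boundary of $[-1,1]^2$. The $j$th strip meets that boundary only in two segments of length at most $C/K$, on the sides $x_d=\pm1$. These segments meet at most $C$ strips of the other label. Each row of $\Xi$ therefore has at most $C$ non-zero entries, which proves the claim.

Since $\Lambda\le K$, (\ref{second}) now gives
\[
\E_0\mathscr L^2\le e^{Cc_*^4}\big(e^{Cc_*^4}+N^{-1}e^{Cc_*^4\Lambda}\big)\le2
\]
for small $c_*$ and large $n$. The total variation distance between the mixture and the zero model is then at most $1/2$. Even the decision whether $\cV$ is empty has maximal error at least $1/4$.

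(ii) Take $m_1(x)=\sqrt3\rho(x_1\cos\alpha+x_2\sin\alpha)$, with $\alpha=\pi/4$ or $\alpha=\pi/4+c_*/(\rho\sqrt n)$. The divergence is at most $c_*^2/2$, and the two loadings are at $\delta$-distance at least $c_*/(2\rho\sqrt n)$. Since $\delta(b,\beta)=\|bb^T-\beta\beta^T\|_{\rm op}$ satisfies the triangle inequality, (R5) with $N=1$ applies. \hfill$\square$

\medskip\noindent\textbf{Proof of Theorem \ref{th3}}:
Since $\psi_2,\psi_3\le\psi_1$, the assumptions of Theorem \ref{th1} hold for large $n$, and $P(\hat\cS=\cS)\to1$. It is therefore enough to analyze the refit computed with the true structure.

\emph{The information matrix.} By (\ref{equiv}), $\mathcal H$ is closed. Suppose that $Z^T\Omega\xi\in\mathcal H$. By (\ref{equiv}) again, the coordinates of $\Omega\xi$ that belong to $\cC$ vanish. Moreover, for each $k\in\cV$, $f_k'(x^T\beta_k)x^Tv_k$ is almost everywhere a function of $x^T\beta_k$, where $v_k\perp\beta_k$ is the corresponding loading part of $\Omega\xi$. The continuous function $f_k'$ is non-zero on an interval inside the range of the index. On the slices over that interval $x^Tv_k$ must be constant, which forces $v_k=0$. Hence $\xi=0$, and $\mathcal I$ is positive definite.

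\emph{The pilot.} Theorem \ref{th1} applies to the retained variables and gives $|\tilde\beta_k-\beta_k|=O_p(n^{-1/2}\log^3n)$. Lemma \ref{lem:lin} and a union bound over the cubes give
\[
\|\check m_k-m_k\|^2=O_p\{\ell^{-2}+\ell^s(\log n)/n_0\}=O_p(\ell^{-2}).
\]
Put $r'=\min(r-1,1)>0$. The set on which the shifted point leaves $\cX$ has measure at most $C\ell^{-1/2}$. Therefore
\[
\|\dot m_k-f_k'(x^T\beta_k)\|=O_p\big(\ell^{-1/2}+\ell^{-r'/2}+\ell^{-1/4}+|\tilde\beta_k-\beta_k|\big)=O_p(n^{-\eta})
\]
for some $\eta>0$. The refit does not depend on the choice of tangent basis, so we may take $\tilde\Omega\to\Omega$ in probability.

\emph{Linearization.} Let $\|\cdot\|_n$ be the empirical $L^2$ norm on the remaining $n'=n-n_0$ observations. For functions determined by the pilot, conditional Markov's inequality and (\ref{equiv}) convert $L^2(\mu)$ bounds into bounds in probability for $\|\cdot\|_n$. Put $z=\tilde\Omega^T\tilde Z$ and $\xi=\tilde\Omega^T(\vartheta-\tilde\vartheta)$. The unit-length constraints give
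\begin{equation}\label{tangent}
\vartheta-\tilde\vartheta-\tilde\Omega\xi=O\big(\max_k|\tilde\beta_k-\beta_k|^2\big)=o_p(n^{-1/2}).
\end{equation}
Let $w_k^*$ be the projection of $f_k(x^T\tilde\beta_k)$ onto $H(\tilde\beta_k)$. Its error is $o(n^{-1/2})$ by Lemma \ref{lem:approx}. By Taylor's formula,
\[
\|m_k-f_k(x^T\tilde\beta_k)-\dot m_k(x)x^T(\beta_k-\tilde\beta_k)\|
=O_p\big(|\tilde\beta_k-\beta_k|^{1+r'}+n^{-\eta}|\tilde\beta_k-\beta_k|\big).
\]
Consequently,
\begin{equation}\label{linear}
Y=z^T\xi+w^*(X,G)+e+\epsilon,\qquad\|e\|_n=o_p(n^{-1/2}).
\end{equation}

\emph{Removal of the nuisance functions.} Let $P$ project onto the step-function regressors in the refit. Apply (R2) as in Lemma \ref{lem:gram}, conditionally on the pilot and without $\varphi_0$. Outside an event of probability $CJe^{-n/(CJ)}\to0$, all these step functions satisfy
\begin{equation}\label{gram2}
\|w\|\le C\|w(X,G)\|_n .
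\end{equation}
With $z^*=\Omega^TZ^*$, we claim that
\begin{equation}\label{resid}
\|(I-P)z-z^*\|_n=o_p(1).
\end{equation}
First, $\|z-\Omega^TZ\|_n=o_p(1)$. Second, each coordinate of $Z-Z^*$ has the form $\sum_kh_k(X^T\beta_k)G_k$. Approximate the $h_k$ in $L^2$ by Lipschitz functions, replace $\beta_k$ by $\tilde\beta_k$, and use Lemma \ref{lem:approx}. This gives $\|(I-P)(Z-Z^*)\|_n=o_p(1)$.

It remains to show that $\|P\zeta\|_n=o_p(1)$ for each coordinate $\zeta$ of $Z^*$. Let $\varphi_{kj}$ be the normalized slab indicators. By (\ref{gram2}),
\[
\|P\zeta\|_n^2\le C\sum_{k\in\cV}\sum_j\Big\{\frac1{n'}\sum_i\zeta_iG_{ik}\varphi_{kj}(X_i)\Big\}^2 .
\]
Given the pilot, the double sum has expectation at most
\[
\sum_{k\in\cV}\sum_j\langle\chi_k,\varphi_{kj}\rangle^2+\frac J{n'}\sum_{k\in\cV}\E(\zeta^2G_k^2),
\qquad\chi_k=\pi_{S_k}\E(\zeta G_k\mid X_{S_k}).
\]
The moments are finite by (A3), so the second term tends to zero. By the definition of $Z^*$, the fixed function $\chi_k\in L^2(\mu)$ is orthogonal to all functions of $x^T\beta_k$.

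To handle the first term, work in the cube with coordinates $S_k$. Let $b_n\to\beta_k$, and let $g_n$ be functions of $x^Tb_n$ with $\|g_n\|\le1$. For $v\perp\beta_k$, choose $v_n\perp b_n$ with $v_n\to v$. The distributional identity $\partial_{v_n}g_n=0$ passes to weak limits. Since the cube is convex, every weak limit point of $g_n$ is a function of $x^T\beta_k$. By weak compactness, $\langle\chi_k,g_n\rangle\to0$. Thus the projection of $\chi_k$ onto the functions of $x^Tb$ tends to zero in norm as $b\to\beta_k$. The first term is therefore $o_p(1)$, and (\ref{resid}) follows.

\emph{The limit.} The coefficient $\hat\xi$ is obtained by regressing $Y$ on $(I-P)z$. By (\ref{resid}), the normalized Gram matrix of this regression tends to $\mathcal I$. The errors are independent of the regressors, so replacing $(I-P)z$ by $z^*$ in the normalized score changes it by a term with conditional variance $o_p(1)$. With (\ref{linear}), we obtain
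\[
\sqrt n(\hat\xi-\xi)=\mathcal I^{-1}\frac1{\sqrt{n'}}\sum_iz_i^*\epsilon_i+o_p(1)\xrightarrow{\mathscr D}N(0,\sigma^2\mathcal I^{-1}).
\]
The loading updates are tangent and of size $O_p(n^{-1/2}\log^3n)$, so normalization changes them by $o_p(n^{-1/2})$. Together with (\ref{tangent}), this proves the limit for $\hat\vartheta$.

Finally, (\ref{linear}) and (\ref{gram2}) show that $\hat w-w^*$ is the least squares fit of the errors by step functions, plus a term of norm $O_p(n^{-1/2})$. The fitting map has operator norm at most $C/\sqrt n$. The projection of a component of this fit onto a $K$-dimensional space determined by the pilot thus has norm $O_p(\sqrt{K/n})$. By Lemma \ref{lem:approx},
\[
\|\hat m_k-m_k\|=O_p\big(\sqrt{K/n}+K^{-r}+n^{-1/2}\log^3n\big),\qquad k\in\cV .
\]
The choice $K=\lceil n^{1/(2r+1)}\rceil$ gives the stated rate. The constant effects are estimated at rate $n^{-1/2}$, and the zero effects are estimated exactly. \hfill$\square$

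\end{document}
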